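\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\opn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
  \vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opA}{\mathbb{A}}
\newcommand{\opB}{\mathbb{B}}
\newcommand{\opH}{\mathbb{H}}
\newcommand{\opM}{\mathbb{M}}
\newcommand{\opS}{\mathbb{S}}
\newcommand{\opW}{\mathbb{W}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}

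\begin{document}

\title{Convergence of graphon centralities:\\ A short proof by counting walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A graph sampled from a piecewise Lipschitz graphon has degree, eigenvector,
Katz and PageRank centralities close to those of the graphon. Avella-Medina,
Parise, Schaub and Segarra proved this, with explicit rates, using a matrix
Bernstein inequality, an exponential Efron--Stein inequality and the
Davis--Kahan theorem. We give a short proof that uses none of these results and
yields the same bounds with the same failure probabilities. The main step is a
count of closed walks: once we know which steps of a walk share an edge, only
the first step on each edge involves a choice. Summing this count gives the
moment generating function of a centered Poisson variable, and concentration of
the adjacency matrix follows from Markov's inequality. We also make explicit
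three provisos without which the original statements fail.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{C}{entrality} scores are computed from an observed network, which
is often just one draw from a random model. It is therefore natural to ask how
much of a score is due to the model and how much to chance. Avella-Medina,
Parise, Schaub and Segarra~\cite{APSS} answered this question for graphon
models. Their Theorem~1 bounds the distance, in operator norm, between a
piecewise Lipschitz graphon and a graph sampled from it. Their Theorem~2
transfers the bound to degree, eigenvector, Katz and PageRank centrality. These
two theorems are the subject of this paper.

Related results for block models are given in~\cite{Dasaratha,AKOR}. The
estimates of~\cite{APSS} were later applied to Laplacian
spectra~\cite{VGF,GFV}, with the same probabilistic tools. The deterministic
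part of the problem, which is to bound the change in a centrality when the
graph is perturbed, was treated by a general contraction argument
in~\cite{Gao}.

\subsection{Motivation}

The proof in~\cite{APSS} has three substantial inputs. The positions of the
nodes are controlled by the exponential Efron--Stein inequality for order
statistics~\cite{BT} and a moment computation for spacings. The edges are
controlled by a theorem of Chung and Radcliffe~\cite{CR}, whose hypothesis
requires a further lemma on expected degrees. The eigenfunctions are controlled
by the Davis--Kahan theorem~\cite{DK}.

The first and third inputs have well-known elementary substitutes. The
difficulty lies in the second. The theorem of~\cite{CR} and its
predecessor~\cite{Oliveira} come from matrix Bernstein inequalities, proved
with Lieb's concavity theorem or the Golden--Thompson inequality. The classical
alternative is to count closed walks~\cite{FK,Vu,LP}. Those papers classify
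walks by their number of vertices and need a delicate encoding. They obtain a
sharper norm bound, but only for expected degrees of order at least $\log^4N$,
and without the explicit constants needed here.

We classify walks instead by the partition that records which steps use the
same edge. The count for each partition is immediate, and the sum over all
partitions has a closed form. It is accurate enough to give the constant
of~\cite{APSS}.

\subsection{Contributions and article structure}

The paper makes three contributions.\\
1) We prove the required matrix concentration from first principles
(Lemma~\ref{lem:walks} and Proposition~\ref{prop:edges}). No lower bound on the
expected degrees of the sampled graphon is needed.\\
2) We deduce both theorems of~\cite{APSS} (Theorems~\ref{thm:op}
and~\ref{thm:cent}). The proof includes PageRank on the sampled graph, a case
whose details are omitted in~\cite{APSS} and which requires control of every
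degree.\\
3) We state precisely how large $N$ must be. Remarks~\ref{rem:op}
and~\ref{rem:katz} compare our hypotheses with the printed ones.

Several ingredients are borrowed. The inequality in Lemma~\ref{lem:walks} is a
special case of the bound behind the matrix Bennett inequality~\cite{Tropp}, and
applying Markov's inequality to a trace exponential goes back to~\cite{AW}.
What we add is the counting proof. We know of no earlier occurrence of it; its
closest relative is Buchholz's proof of the noncommutative Khintchine
inequality~\cite{Buchholz}, which bounds a trace moment one pair partition at a
time. Discarding strips around the discontinuities of the graphon is the idea
of~\cite{APSS}, and reducing order statistics to binomial tails is classical.
For eigenvectors we use the variational argument of~\cite{VuLei}, and for Katz
centrality the usual contraction argument, as in~\cite{Gao}. For PageRank we
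combine a symmetric form of the equation with degree concentration, in the
spirit of~\cite{AKOR}.

Section~\ref{sec:prelim} contains the definitions. Sections~\ref{sec:op}
and~\ref{sec:cent} prove the two theorems, and Section~\ref{sec:disc}
concludes. Appendix~A treats very sparse graphs, for which the bounds do not
tend to zero and which the proofs in~\cite{APSS} do not reach.

\textit{Notation:} Matrices and vectors are bold, and $\one$ is the all-one
vector. We write $\|\cdot\|$ for the Euclidean norm, the spectral norm of a
matrix and the norm of $L^2([0,1])$. Operators on $L^2([0,1])$ are in
blackboard bold, with norm $\opn{\cdot}$. Also, $x_+=\max\{x,0\}$ and
$h(\theta)=e^\theta-1-\theta$.

\section{Preliminaries}\label{sec:prelim}

Besides the spectral theorem and the Borel--Cantelli lemma, we use two scalar
tail bounds. If $Y$ is a sum of $n$ independent Bernoulli variables, $\mu=\E Y$
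and $s\ge0$, then
\begin{equation}\label{eq:scalar}
\Pr[\pm(Y-\mu)\ge ns]\le e^{-2ns^2},\qquad \Pr[Y\le\mu/2]\le e^{-\mu/8};
\end{equation}
see \cite[Theorem~1]{Hoeffding} and \cite[Theorem~2.1]{JLR}. The second bound
is needed only in the appendix.

\subsection{Graphons and centrality measures}

A \emph{kernel} is a bounded symmetric measurable function
$A:[0,1]^2\to[0,\infty)$, and a \emph{graphon} is a kernel bounded by $1$. The
operator $(\opA f)(x)=\int_0^1A(x,y)f(y)\,\mathrm{d}y$ is compact and
self-adjoint. Since $|\ip{f}{\opA f}|\le\ip{|f|}{\opA|f|}$, its largest
eigenvalue is $\opn{\opA}$ and has a nonnegative eigenfunction.

\begin{definition}[Centrality measures]\label{def:cent}
The centrality $c_A\in L^2([0,1])$ of a kernel $A$ is one of the following.\\
\textbf{1) Degree:} $c_A=\opA1$. We also denote this function by $a$.\\
\textbf{2) Eigenvector:} $\opA c_A=\opn{\opA}\,c_A$, with $c_A\ge0$ and
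$\|c_A\|=1$.\\
\textbf{3) Katz:} $c_A=1+\alpha\opA c_A$, where $0<\alpha<1/\opn{\opA}$.\\
\textbf{4) PageRank:} $c_A=1-\beta+\beta\opA(c_A/a)$, where $0<\beta<1$ and the
quotient is set to $0$ where $a=0$.\\
The same equations define the centrality vector $\bc_{\bB}$ of a symmetric
$N\times N$ matrix $\bB$ with nonnegative entries, with the eigenvector
normalized to length $\sqrt N$.
\end{definition}

If the largest eigenvalue of a sampled kernel is not simple, our bounds hold
for every choice in 2).

Divide $[0,1]$ into consecutive intervals $\mathcal B_1,\dots,\mathcal B_N$ of
length $1/N$, and let $J\bv$ be the step function equal to $v_i$ on
$\mathcal B_i$. For a real symmetric matrix $\bB$, let $\opB$ be the integral
operator of the function equal to $B_{ij}$ on $\mathcal B_i\times\mathcal B_j$.
Its range consists of step functions, and it vanishes on their orthogonal
complement. Therefore
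\begin{equation}\label{eq:step}
\opB J\bv=J(\bB\bv/N),\qquad \|J\bv\|=\|\bv\|/\sqrt N,\qquad
\opn{\opB}=\|\bB\|/N.
\end{equation}

\subsection{Sampling from a graphon}

\begin{definition}[Sampled graphon and sampled graph]
Fix a graphon $W$, a size $N\ge2$ and a sparsity parameter
$\kappa=\kappa_N\in(0,1]$. The latent variables $u_1,\dots,u_N$ are either
\emph{deterministic}, $u_i=i/N$, or \emph{stochastic}, the order statistics of
$N$ independent uniform points of $[0,1]$. Put $P_{ij}=W(u_i,u_j)$. Given the
latent variables, join each pair $i<j$ independently with probability
$\kappa P_{ij}$, and let $\bS$ be the adjacency matrix of the resulting simple
graph. The step kernels of $\bP$ and $\bS$ are $W_N$ and $S_N$, with operators
$\opW_N$ and $\opS_N$.
\end{definition}

\section{Convergence of graphon operators}\label{sec:op}

\begin{assumption}[Piecewise Lipschitz graphon]\label{as:lip}
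There are $K$ breakpoints dividing $[0,1]$ into $K+1$ intervals such that
$|W(x,y)-W(x',y')|\le L(|x-x'|+|y-y'|)$ whenever $x,x'$ lie in a common
interval and $y,y'$ lie in a common interval.
\end{assumption}

Fix $\delta\in(0,1)$. For deterministic latent variables let $\delta'=0$ and
$d_N=1/N$. For stochastic ones let $\delta'=\delta$ and
$d_N=1/N+\sqrt{8\log(N/\delta)/(N+1)}$. Define
\[
\nu=N\kappa,\qquad \ell=\log(2N/\delta),\qquad
\rho(N)=\sqrt{4L^2d_N^2+1-(1-2Kd_N)_+^2}.
\]
When $2Kd_N\le1$, we have $\rho(N)=2\sqrt{(L^2-K^2)d_N^2+Kd_N}$, which is the
expression in~\cite{APSS}.

\begin{theorem}[Convergence of graphon operators]\label{thm:op}
Let $W$ satisfy Assumption~\ref{as:lip}. With probability at least $1-\delta'$,
\begin{equation}\label{eq:WN}
\opn{\opW_N-\opW}\le\rho(N).
\end{equation}
If $\nu\ge\min\{6,\ell/3\}$, then with probability at least $1-\delta-\delta'$,
\begin{equation}\label{eq:SN}
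\opn{\kappa_N^{-1}\opS_N-\opW}\le
\varepsilon_N:=\sqrt{\frac{4\log(2N/\delta)}{N\kappa_N}}+\rho(N).
\end{equation}
If $N\kappa_N/\log N\to\infty$, for instance if $\kappa_N=N^{-\tau}$ with
$0\le\tau<1$, then
\begin{equation}\label{eq:as}
\opn{\kappa_N^{-1}\opS_N-\opW}\to0\quad\text{almost surely.}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:op}
The size conditions imposed in~\cite{APSS} for \eqref{eq:SN} imply $2Kd_N<1$
and $\ell<N$. Our hypothesis on $\nu$ is then automatic for $\kappa_N=1$. It
also holds for large $N$ throughout the sparse regime of~\cite{APSS}, where
$N\kappa_N\to\infty$. We have made two corrections to the printed statement.

(a) It places no lower bound on $\nu$, although its use of~\cite{CR} requires
$\nu\ge4\ell/9$, which is stronger than our hypothesis. Some bound is
necessary. For $W\equiv1$ and $\kappa_N=N^{-2}$, the graph has an edge with
probability tending to $1-e^{-1/2}$. The left side of \eqref{eq:SN} is then at
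least $N-1$, while the right side is $O(\sqrt{N\log N})$ for fixed $\delta$.

(b) It asserts \eqref{eq:WN} without the positive part in $\rho(N)$, even when
$2Kd_N>1$. For $L=0$, $K=N=2$ and deterministic latent variables, that bound is
$0$. Yet $\opW$ can have rank three, while $\opW_2$ has rank at most two.
\end{remark}

The next lemma is the main step of the proof.

\begin{lemma}[Counting walks]\label{lem:walks}
Let $\bX$ be a symmetric $N\times N$ matrix with zero diagonal. Suppose its
entries above the diagonal are independent, with $\E X_{ij}=0$, $|X_{ij}|\le1$
and $\E X_{ij}^2\le\kappa$. Then, for all $\theta\ge0$,
\[
\E\tr e^{\theta\bX}\le N e^{(N-1)\kappa h(\theta)}.
\]
\end{lemma}

\begin{proof}
The trace of $\bX^m$ is the sum of $X_{i_0i_1}\cdots X_{i_{m-1}i_m}$ over the
closed walks $i_0,\dots,i_m=i_0$ in the complete graph. The \emph{pattern} of a
walk is the partition of its steps $1,\dots,m$ in which two steps are in the
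same class when they use the same undirected edge.

Fix a pattern with $k$ classes. If some class is a singleton, each walk with
this pattern contributes zero in expectation, by independence. Otherwise each
contributes at most $\kappa^k$, because $|\E X_{ij}^r|\le\kappa$ for $r\ge2$.

At most $N(N-1)^k$ walks have this pattern. Indeed, there are $N$ starting
points, and the first step of each class has at most $N-1$ destinations. Every
other step must leave the current vertex along an edge that is already known,
so it has at most one destination.

Let $p(m,k)$ be the number of partitions of $\{1,\dots,m\}$ into $k$ classes of
size at least two, with $p(0,0)=1$. Expanding the $k$th power of
$h(\theta)=\sum_{r\ge2}\theta^r/r!$ gives
$\sum_mp(m,k)\theta^m/m!=h(\theta)^k/k!$. Since $\bX$ is bounded, we may take
expectations term by term:
\[
\E\tr e^{\theta\bX}
\le N\sum_{m,k\ge0}\frac{\theta^m}{m!}\,p(m,k)\big((N-1)\kappa\big)^k
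=N\sum_{k\ge0}\frac{\big((N-1)\kappa h(\theta)\big)^k}{k!}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:edges}
Let $\nu\ge\ell/3$ and $t=2\sqrt{\nu\ell}$. Conditionally on the latent
variables,
\[
\Pr\big[\|\bS-\kappa\bP\|>t\big]\le\delta,\qquad
\Pr\big[\min_i\,[(\bS-\kappa\bP)\one]_i<-t\big]\le\delta/2.
\]
\end{proposition}

\begin{proof}
Put $\theta=\sqrt{\ell/\nu}\le\sqrt3$. We first check that
\begin{equation}\label{eq:num}
(N-1)h(\theta)+\theta\le N\theta^2.
\end{equation}
The ratio $h(\theta)/\theta^2$ is increasing, below $3/4$ at $\theta=1$, and
below $1$ at $\theta=\sqrt3$. This settles the case $\theta\ge1$. For
$\theta<1$ it reduces \eqref{eq:num} to $(N+3)\theta\ge4$, which holds because
$(N+3)^2\theta^2\ge12N\theta^2\ge12\ell\ge12\log4>16$.

Multiplying \eqref{eq:num} by $\kappa$, and using $\nu\theta^2=\ell$ and
$\theta t=2\ell$, we obtain
\begin{equation}\label{eq:tail}
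e^{(N-1)\kappa h(\theta)}\,e^{-\theta(t-\kappa)}\le e^{-\ell}
=\frac{\delta}{2N}.
\end{equation}

The matrix $\bX=\bS-\E\bS$ differs from $\bS-\kappa\bP$ only on the diagonal,
and there by at most $\kappa$. It is thus enough to prove both claims for
$\bX$, with $t-\kappa$ in place of $t$. Lemma~\ref{lem:walks} applies to
$\bX$ and to $-\bX$, and
$e^{\theta\|\bX\|}\le\tr e^{\theta\bX}+\tr e^{-\theta\bX}$. Markov's inequality
and \eqref{eq:tail} give the first claim. For the second,
$\E e^{-\theta X_{ij}}\le1+\kappa h(\theta)$, so
$\E e^{-\theta[\bX\one]_i}\le e^{(N-1)\kappa h(\theta)}$. Apply Markov's
inequality and \eqref{eq:tail} again, and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
\textit{Proof of \eqref{eq:WN}.} Let $s=d_N-1/N$, and let $\mathcal E$ be the
event that $|u_i-i/N|\le s$ for all $i$. It is certain in the deterministic
case. In the stochastic case, $u_i>i/N+s$ means that fewer than $i$ sample
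points lie in $[0,i/N+s]$, where $i+Ns$ are expected. Likewise, $u_i<i/N-s$
means that at least $i$ lie in $[0,i/N-s)$, where $i-Ns$ are expected.
By~\eqref{eq:scalar},
\begin{equation}\label{eq:latent}
\Pr[\mathcal E^c]\le2Ne^{-2Ns^2}\le2N(\delta/N)^8\le\delta/2.
\end{equation}

Assume $\mathcal E$, so that $|u_i-x|\le d_N$ for $x\in\mathcal B_i$. The set
$\mathcal G$ of points farther than $d_N$ from every breakpoint has measure at
least $(1-2Kd_N)_+$. A point $x\in\mathcal G\cap\mathcal B_i$ lies in the same
Lipschitz interval as $u_i$. Hence $|W_N-W|\le2Ld_N$ on
$\mathcal G\times\mathcal G$, while $|W_N-W|\le1$ everywhere. By the
Cauchy--Schwarz inequality,
\[
\opn{\opW_N-\opW}^2\le\iint(W_N-W)^2\le4L^2d_N^2+1-(1-2Kd_N)_+^2.
\]

\textit{Proof of \eqref{eq:SN}.} By \eqref{eq:step} and
Proposition~\ref{prop:edges}, with probability at least $1-\delta$,
\[
\opn{\kappa^{-1}\opS_N-\opW_N}=\|\bS-\kappa\bP\|/\nu\le2\sqrt{\ell/\nu}.
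\]
In the remaining range $6\le\nu<\ell/3$, where the right side exceeds $3$, the
same estimate is Lemma~\ref{lem:sparse} in Appendix~A. Now add \eqref{eq:WN}.

\textit{Proof of \eqref{eq:as}.} Take $\delta=N^{-2}$. Then $\nu\ge\ell/3$ for
large $N$, $\varepsilon_N\to0$, and the failure probabilities in \eqref{eq:SN}
are summable. Apply the Borel--Cantelli lemma.
\end{proof}

\section{Convergence of centrality measures}\label{sec:cent}

Let $\lambda_1=\opn{\opW}$, and fix $0<\alpha<1/\lambda_1$ and $0<\beta<1$.
Write $c$, $c_N$ and $\hat c_N$ for the centralities of $W$, $W_N$ and
$\kappa_N^{-1}S_N$.

\begin{assumption}[Simple dominant eigenvalue]\label{as:gap}
The eigenvalue $\lambda_1$ of $\opW$ is simple. We write $\gamma>0$ for its
distance from the rest of the spectrum.
\end{assumption}

\begin{assumption}[Positive lower bound]\label{as:eta}
For some $\eta>0$ we have $W\ge\eta$ on $[0,1]^2$.
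\end{assumption}

\begin{theorem}[Convergence of centrality measures]\label{thm:cent}
Let $W$ satisfy Assumption~\ref{as:lip}, together with Assumption~\ref{as:gap}
for eigenvector centrality and Assumption~\ref{as:eta} for PageRank. There are
constants $C$ and $C'$, depending only on $W$, $\alpha$ and $\beta$, with the
following properties.
\begin{enumerate}
\item Whenever the centralities are defined, $c_N=J\bc_{\bP/N}$ and
$\hat c_N=J\bc_{\bS/(N\kappa_N)}$.
\item With probability at least $1-\delta'$, $\|c_N-c\|\le C\rho(N)$.
\item If $N\ge\ell$ and $\nu\ge\min\{6,\ell/3\}$, then with probability at least
$1-2\delta$, $\|\hat c_N-c\|\le C'\varepsilon_N$.
\item If $N\kappa_N/\log N\to\infty$, for instance if $\kappa_N=N^{-\tau}$ with
$0\le\tau<1$, then $\|\hat c_N-c\|\to0$ almost surely.
\end{enumerate}
For Katz centrality, $N$ must be large enough that $\rho(N)$ in 2), and
$\varepsilon_N$ in 3), is at most
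$\varepsilon_*:=(1-\alpha\lambda_1)/(2\alpha)$.
\end{theorem}

\begin{remark}\label{rem:katz}
Parts 2) and 3) are stated in~\cite{APSS} for sufficiently large $N$, and the
proof there uses this to make the operator error small. The last sentence of
the theorem makes that requirement explicit. For fixed $\delta$ it holds for
large $N$ in 2), and also in 3) whenever the bound tends to zero. It cannot
simply be replaced by $N\kappa_N\to\infty$. For $W\equiv1$ and
$\nu=\log\log N$, the ratio $\|\bS\|/\nu$ tends to infinity in
probability~\cite{KS}, so with probability tending to one the Katz centrality
of the sample is undefined.
\end{remark}

Parts 2)--4) rest on a deterministic lemma.

\begin{lemma}[Stability]\label{lem:stab}
Let $W$ be as in Theorem~\ref{thm:cent}, and let $A$ be a kernel with
$\opn{\opA-\opW}\le\varepsilon$. For Katz centrality assume
$\varepsilon\le\varepsilon_*$, and for PageRank assume $a=\opA1\ge\eta/2$. Then
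$c_A$ exists and $\|c_A-c\|\le C\varepsilon$, where for degree, eigenvector,
Katz and PageRank centrality, respectively,
\[
C=1,\qquad C=\frac{2\sqrt2}{\gamma},\qquad
C=\frac{2\alpha}{(1-\alpha\lambda_1)^2},\qquad C=\frac{6}{(1-\beta)\eta^3}.
\]
\end{lemma}

\begin{proof}
Let $\opH=\opA-\opW$.

\textit{Degree centrality:} Here $c_A-c=\opH1$.

\textit{Eigenvector centrality:} Put $r=\ip{c}{c_A}\in[0,1]$. We use first the
spectral gap of $\opW$, and then the fact that $c_A$ maximizes $\ip{f}{\opA f}$
over unit functions:
\begin{align*}
\gamma(1-r^2)&\le\ip{c}{\opW c}-\ip{c_A}{\opW c_A}
\le\ip{c_A}{\opH c_A}-\ip{c}{\opH c}\\
&=\ip{c_A-c}{\opH(c_A+c)}\le2\varepsilon\sqrt{1-r^2}.
\end{align*}
Hence $\|c_A-c\|^2=2(1-r)\le2(1-r^2)\le8\varepsilon^2/\gamma^2$.

\textit{Katz centrality:} We have
$1-\alpha\opn{\opA}\ge(1-\alpha\lambda_1)/2>0$ and
$\|c\|\le1/(1-\alpha\lambda_1)$. Take norms in the identity
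$c_A-c=\alpha\opA(c_A-c)+\alpha\opH c$.

\textit{PageRank centrality:} The substitution $c_A=a\,g_A$ turns the defining
equation into $\opM_Ag_A=1-\beta$, where $\opM_Af=af-\beta\opA f$ is
self-adjoint. Integrating $2f(x)f(y)\le f(x)^2+f(y)^2$ against $A$ gives
\begin{equation}\label{eq:coercive}
\ip{f}{\opM_Af}\ge(1-\beta)\ip{f}{af}.
\end{equation}
So $\opM_A$ is invertible, $\opn{\opM_A^{-1}}\le2/((1-\beta)\eta)$, and
$\|g_A\|\le2/\eta$. In the same way $\|g_W\|\le1/\eta$. Since $\eta\le W\le1$,
we also have the pointwise bound
\[
|g_W|=\frac{|1-\beta+\beta\opW g_W|}{\opW1}
\le\frac{1-\beta+\beta\|g_W\|}{\eta}\le\frac1{\eta^2}.
\]
Finally,
\[
\opM_A(g_A-g_W)=\beta\opH g_W-(\opH1)\,g_W,\qquad
c_A-c=\beta\opH g_A+\beta\opW(g_A-g_W).
\]
The first identity gives $\|g_A-g_W\|\le4\varepsilon/((1-\beta)\eta^3)$, and
the second then gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cent}]
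1) Each equation in Definition~\ref{def:cent} expresses the centrality as a
constant plus an element of the range of the operator (for eigenvector
centrality, the operator is understood to be nonzero). The centrality of a step
kernel is therefore a step function, and \eqref{eq:step} turns its equation
into the corresponding matrix equation.

2) Apply Lemma~\ref{lem:stab} to $A=W_N$, using \eqref{eq:WN}. For PageRank,
note that $W_N\ge\eta$.

3) Apply Lemma~\ref{lem:stab} to $A=\kappa^{-1}S_N$, using \eqref{eq:SN}. By
\eqref{eq:latent}, the bound \eqref{eq:SN} fails with probability at most
$3\delta/2$. It remains to check the degree condition for PageRank. If
$2\sqrt{\ell/\nu}\le\eta/2$, then Proposition~\ref{prop:edges} applies, and
with probability at least $1-\delta/2$,
\[
\opA1=J(\bS\one)/\nu\ge(\eta\nu-t)/\nu\ge\eta/2.
\]
This covers all large $N$ when $\varepsilon_N\to0$. The remaining range
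$2\sqrt{\ell/\nu}>\eta/2$ is Lemma~\ref{lem:sparsePR} in Appendix~A.

4) Use 3) with $\delta=N^{-2}$ and apply the Borel--Cantelli lemma.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

The factor $e^{(N-1)\kappa h(\theta)}$ in Lemma~\ref{lem:walks} is the moment
generating function of a centered Poisson variable with variance $(N-1)\kappa$.
The lemma thus gives a uniformly chosen eigenvalue of the centered adjacency
matrix the same exponential moment bound as a single centered degree. This is
why the one estimate \eqref{eq:tail} controls both the spectral norm and the
degrees needed for PageRank.

The count is wasteful, since it ignores the requirement that a repeated edge
contain the current vertex. Finer moment methods remove the factor
$\sqrt{\log N}$ from the norm bound in suitable ranges~\cite{LP,BvH}. It would
be useful to know whether a count of comparable length can do the same.

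\section*{Appendix A: Very sparse graphs}

Both lemmas below are conditional on the latent variables. We write $D_i$ for
the degree of vertex $i$. For $z\ge1$ we have $\E z^{D_i}\le e^{(z-1)\nu}$.

\begin{lemma}\label{lem:sparse}
If $6\le\nu<\ell/3$, then $\|\bS-\kappa\bP\|\le2\sqrt{\nu\ell}$ with
probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We have $\|\bS\|^2\le\max_iZ_i$, where $Z_i=[\bS^2\one]_i$. Condition on the
set $\Gamma$ of neighbors of $i$. Then $Z_i=D_i+\sum_e r_eS_e$, where $e$ runs
over the pairs not containing $i$ and $r_e=|e\cap\Gamma|$. Here $r_e\le2$ and
$\sum_er_e\le ND_i$. By convexity,
$\E\exp(r_eS_e/\nu)\le\exp\big(\kappa r_e(\exp(2/\nu)-1)/2\big)$. Therefore
\[
\E[\exp(Z_i/\nu)\mid\Gamma]\le\exp(qD_i),\qquad
q=\frac1\nu+\frac\nu2\big(\exp(2/\nu)-1\big).
\]
The quantity $q$ decreases in $\nu$, and $q<1.36<\log4$ at $\nu=6$. Hence
$\E\exp(Z_i/\nu)\le\E4^{D_i}\le\exp(3\nu)\le\exp(\ell)$. By Markov's
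inequality, $\max_iZ_i\le2\nu\ell$ except with probability at most
$N\exp(-\ell)=\delta/2$. When this bound holds,
\[
\|\bS-\kappa\bP\|\le\sqrt{2\nu\ell}+\nu
\le\big(\sqrt2+1/\sqrt3\big)\sqrt{\nu\ell}<2\sqrt{\nu\ell}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sparsePR}
Suppose that Assumption~\ref{as:eta} holds, $N\ge\ell$ and
$2\sqrt{\ell/\nu}>\eta/2$. With probability at least $1-\delta$, PageRank
satisfies $\|\hat c_N-c\|\le C_\eta\sqrt{\ell/\nu}$, where $C_\eta$ depends
only on $\eta$.
\end{lemma}

\begin{proof}
Since $\|c\|\le\|g_W\|\le1/\eta$ and $\sqrt{\ell/\nu}>\eta/4$, it suffices to
show that $\|\hat c_N\|^2\le1+72(2+\ell/\nu)/\eta$.

Isolated vertices have PageRank $1-\beta$. Write the PageRank of any other
vertex as $D_ig_i$, and let sums run over these other vertices. The matrix form
of \eqref{eq:coercive} gives $\sum D_ig_i^2\le\sum g_i$, so
$\sum D_ig_i^2\le\sum1/D_i$ by the Cauchy--Schwarz inequality. Thus
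\[
\|\hat c_N\|^2\le1+\frac1N\Big(\max_iD_i\Big)\sum\frac1{D_i}.
\]
As $\E e^{D_i}\le e^{2\nu}$, we have $\max_iD_i\le2\nu+\ell$ except with
probability at most $\delta/2$.

A set of $m$ vertices meets at least $m(N-1)/2\ge mN/4$ pairs, and so at least
$\eta\nu m/4$ edges in expectation. By \eqref{eq:scalar}, the probability that
all its degrees are below $\eta\nu/8$ is at most $e^{-\eta\nu m/32}$. Summed
over all sets with $m\ge64N/(\eta\nu)$, this is at most
$2^Ne^{-2N}\le e^{-\ell}\le\delta/2$. Outside this event, fewer than
$64N/(\eta\nu)$ vertices have degree below $\eta\nu/8$. Then
$\sum1/D_i\le72N/(\eta\nu)$, which gives the required bound.
\end{proof}

\end{document}
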